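# Bandits Beyond Convexity: $\sqrt T$ Regret for Losses with Few Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

Bubeck, Dekel, Koren and Peres proved that convex losses on an interval admit $\widetilde O(\sqrt T)$ regret under adversarial bandit feedback. We ask which features of convexity are responsible, and find that two suffice: a convex function has few valleys, and the class is closed under averaging. We prove that every class of continuous losses $[0,1]\to[0,1]$ that is closed under averaging, and whose members have at most $k$ valleys, has minimax regret $O(k\sqrt T\log T)$. For losses with a nonnegative $k$-th derivative we improve this to $O(\sqrt{kT}\log T)$. Both bounds are tight up to the logarithm. The analysis rests on a discrete local-to-global property, and the bounds are attained by exponential weights with a suitable loss estimator.

## 1 Introduction

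Let $\mathcal F$ be a known class of continuous functions from $[0,1]$ to $[0,1]$. In the adversarial bandit game over $\mathcal F$, an adversary secretly fixes $f_1,\dots,f_T\in\mathcal F$. On round $t$ a randomized player selects $X_t\in[0,1]$, pays $f_t(X_t)$, and sees only this number. Her expected regret is
$$\mathbb E\sum_{t=1}^T f_t(X_t)-\min_{x\in[0,1]}\sum_{t=1}^T f_t(x).$$
The *minimax regret* $R_T(\mathcal F)$ is the best bound on this quantity that a player can guarantee against all sequences.

Two kinds of structure are well known to give regret $\widetilde O(\sqrt T)$. The first is linearity: losses from a $k$-dimensional space on $K$ points have regret $O(\sqrt{kT\log K})$ (Bubeck et al., 2012). The second is convexity. Bubeck et al. (2015) proved a non-constructive bound of $O(\sqrt T\log T)$ for convex losses on an interval, and Bubeck et al. (2021) matched it with an explicit algorithm. The exact order is $\sqrt{T\log T}$ (Gao and Gao, 2026, as reported by He and Zhang, 2026). In dimension $n$ the regret is now known to be $\widetilde O(n^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). Smoothness alone gives slower rates: for Hölder exponent $\beta$, the regret is of order $T^{(\beta+1)/(2\beta+1)}$ even for a fixed noisy loss (Kleinberg, 2004; Liu et al., 2021).

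Bubeck et al. (2015) attribute their bound to a *local-to-global* property: a convex function cannot be lowered substantially at one point without changing at many others. Their proof compares functions with their chords, so it appears to need convexity in full. We show that the property has a purely qualitative source, which many nonconvex classes share.

Say that $f$ has *at most $k$ valleys* if there are no points $x_0<x_1<\dots<x_{2k}$ with
$$f(x_0)<f(x_1)>f(x_2)<\dots>f(x_{2k}).$$
The case $k=1$ is unimodality. A class is *closed under averaging* if it contains all convex combinations of its members. Below, $c$ and $C$ are positive universal constants and $T\ge3$.

**Theorem 1 (main result).** *If $\mathcal F$ is closed under averaging and its members have at most $k$ valleys, then*
$$R_T(\mathcal F)\le Ck\sqrt T\log T .$$
*For every $k\ge1$ there is such a class with $R_T(\mathcal F)\ge ck\sqrt T$ for all $T\ge k^2$.*

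No Lipschitz constant, modulus of continuity or dimension enters the bound. For example, consider polynomials of unrestricted degree whose nonconstant coefficients follow a fixed sign pattern with $s$ sign changes. By Descartes' rule of signs, the theorem applies to them with $k=s+1$.

The most classical examples are the *$k$-convex* functions, whose divided differences of order $k$ are nonnegative (Popoviciu, 1944). For smooth $f$ this means $f^{(k)}\ge0$, and $k=2$ is ordinary convexity. The class is infinite-dimensional, and its members can have about $k/2$ separate local minima. For this class we can do better than Theorem 1.

**Theorem 2.** *Let $k\ge2$, and let $\mathcal C_k$ be the class of continuous $k$-convex functions $[0,1]\to[0,1]$. For all $T\ge k$,*
$$c\sqrt{kT}\le R_T(\mathcal C_k)\le C\sqrt{kT}\log T .$$
*The same bounds hold for $k$-convexity relative to any Markov system (see Section 2.2).*

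Thus, up to a logarithm, the inequality $f^{(k)}\ge0$ is as useful to the player as the equation $f^{(k)}=0$, and the game is as hard as a bandit with $k$ arms. To our knowledge, no $\widetilde O(\sqrt T)$ bound was known for $\mathcal C_k$ for any $k\ge3$. We do not determine the exact power of the logarithm in either theorem.

The main step is to show that every finite set of points contains a small *witness set*, whose values bound every loss in the class from below on the whole set. Witness sets are one-sided relatives of norming sets for polynomials (Ehlich and Zeller, 1964). For Theorem 1 we obtain them by adding up randomly chosen members of the class. For Theorem 2 we use the classical device of counting sign changes against a Chebyshev polynomial.

The passage from witness sets to an algorithm combines several existing ideas:

- reserving probability for the greedy point (Bubeck et al., 2015);
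- exploring the level sets of a reference function (Lattimore, 2020);
- running exponential weights on optimistic estimates (Bubeck et al., 2021);
- choosing the estimator by a minimax argument on each round (Lattimore and György, 2021).

The role of convex hulls in adversarial decision making was identified in general by Foster et al. (2022).

Section 2 collects elementary facts about the two classes. Section 3 proves the local-to-global lemma, and Section 4 gives the algorithm and the upper bounds. The lower bounds are in Section 5, and Section 6 lists open problems.

## 2 From Convexity to Valleys

For a nonempty compact set $A$, write $\operatorname{osc}_A h=\max_A h-\min_A h$. For a finite set $A$, let $\Delta(A)$ be the set of probability distributions on $A$. Logarithms are natural unless a base is shown.

### 2.1 Functions with Few Valleys

A *zigzag* of length $r$ for $h$ is a sequence $x_0<\dots<x_r$ along which the increments of $h$ are nonzero and alternate in sign. Having at most $k$ valleys means having no zigzag of length $2k$ that starts with an ascent.

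**Lemma 3.** *If $h$ has at most $k$ valleys, then $-h$ has at most $k+1$. Moreover, for any $y_0\le\dots\le y_n$ in $A$,*
$$\sum_{i=1}^n|h(y_i)-h(y_{i-1})|\le 2k\operatorname{osc}_A h .$$

*Proof.* A zigzag of length $2k+1$ contains one of length $2k$ that starts with an ascent. So all zigzags of $h$, and hence of $-h$, have length at most $2k$. This gives the first claim.

For the second, discard zero increments and merge consecutive increments of equal sign. The sum is unchanged, and at most $2k$ terms remain. ∎

### 2.2 Convexity of Higher Order

Fix $k\ge2$. A *Markov system* is a sequence of continuous functions $u_0\equiv1,u_1,\dots,u_{k-1}$ on $[0,1]$ such that
$$\det\big(u_i(x_j)\big)_{0\le i,j\le r}>0\qquad\text{for all } r<k \text{ and } x_0<\dots<x_r .$$
Let $U$ be its span. For $1\le r\le k$, let $D_rh(x_0,\dots,x_r)$ be the determinant whose rows are the values of $u_0,\dots,u_{r-1},h$ at $x_0<\dots<x_r$. We call $h$ *$k$-convex* if $D_kh\ge0$ on all increasing tuples. This condition is preserved by averaging and by adding elements of $U$.

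The choice $u_i(x)=x^i$ gives ordinary $k$-convexity. Other choices cover every differential inequality
$$\tfrac{d}{dx}\,\rho_{k-1}\,\tfrac{d}{dx}\cdots\rho_1\,\tfrac{d}{dx}\,h\ge0$$
with smooth positive weights $\rho_i$ (Karlin and Studden, 1966, Chapter XI).

**Lemma 4.** *Let $h$ be $k$-convex and let $u\in U$.*

*(a) The function $h+u$ does not take strictly alternating signs at $k+2$ increasing points.*

*(b) The function $u$ does not alternate between nonnegative and negative values at $k+1$ increasing points.*

*(c) The function $h$ has at most $k$ valleys.*

*Proof.* Expansion along the last row gives
$$D_rh(x_0,\dots,x_r)=\sum_{j=0}^r(-1)^{r-j}c_j\,h(x_j),\tag{1}$$
where the $c_j$ are positive and do not depend on $h$.

In the situation of (a), $D_k(h+u)=D_kh$ would be negative on either the first or the last $k+1$ points. In the situation of (b), $D_ku$ would be nonzero. Both are impossible.

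For (c), let $2\le r\le k$. The linear functionals supported on $x_0,\dots,x_r$ that annihilate $u_0,\dots,u_{r-2}$ form a two-dimensional space. It is spanned by $D_{r-1}$ on the first $r$ points and $D_{r-1}$ on the last $r$ points. Hence
$$D_rh(x_0,\dots,x_r)=a\,D_{r-1}h(x_1,\dots,x_r)-b\,D_{r-1}h(x_0,\dots,x_{r-1}).$$
Comparing the coefficients of $h(x_r)$ and $h(x_0)$ in (1) shows that $a,b>0$.

Along a zigzag, the consecutive values of $D_1h$ alternate strictly in sign. By the recurrence, so do those of $D_2h,\dots,D_kh$. A zigzag of length $k+1$ would therefore give a negative value of $D_kh$. Since $2k\ge k+1$, claim (c) follows. ∎

## 3 Leveraging Shape: A Discrete Local-to-Global Lemma

Consider a loss that equals $1$ except for a very narrow notch at an unknown location. As Bubeck et al. (2015) observe, a player who faces it on every round suffers linear regret. Each such function has one valley, so a bound on valleys is useless by itself. However, an average of many notches has many valleys. The two hypotheses of Theorem 1 together limit the number of places where a notch can hide.

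**Definition.** Let $A\subset[0,1]$ be finite and nonempty. A nonempty set $Z\subseteq A$ is a *witness set* for $A$ if
$$\min_A h\ \ge\ \min_Z h-\operatorname{osc}_Z h\qquad\text{for all }h\in\mathcal F.\tag{2}$$

In other words, a loss that is nearly constant on $Z$ cannot be much lower anywhere on $A$. The set $Z$ may depend on $A$ and $\mathcal F$, but not on $h$.

**Lemma 5 (local-to-global lemma).** *Let $A\subset[0,1]$ be finite and nonempty.*

*(a) Under the hypotheses of Theorem 1, $A$ has a witness set of size at most $270k^2$.*

*(b) For $k$-convex functions, $A$ has a witness set of size at most $3k$.*

Part (a) follows from the next lemma, which will also supply our discretization of $[0,1]$.

**Lemma 6.** *Let $\mathcal F$ be a class of continuous real functions on $[0,1]$ that is closed under averaging and whose members have at most $k$ valleys. For every nonempty compact $A\subseteq[0,1]$ and every $\delta\in(0,1]$, there is a set $Z\subseteq A$ with $|Z|\le18k^2/\delta$ such that*
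$$\min_Z h\le\min_A h+\delta\operatorname{osc}_A h\qquad\text{for all }h\in\mathcal F .$$

*Proof.* For each $h$, fix a minimizer $x_h$ over $A$. Let $I_h$ consist of those $y\in A$ for which
$$h\le h(x_h)+\delta\operatorname{osc}_Ah$$
at all points of $A$ between $x_h$ and $y$, inclusive. By continuity, $I_h$ is the intersection of $A$ with a closed interval. We need a small set that meets every $I_h$.

**Step 1: Reduction to disjoint intervals.** We use the usual greedy procedure. Let $\mathcal I_1=\{I_h:h\in\mathcal F\}$. While $\mathcal I_i$ is nonempty, put
$$z_i=\inf_{I\in\mathcal I_i}\max I\in A,\qquad \mathcal I_{i+1}=\{I\in\mathcal I_i:\min I>z_i\}.$$
Every set discarded at stage $i$ contains $z_i$. It therefore suffices to show that $\mathcal I_N\ne\emptyset$ implies $N\le18k^2/\delta$.

Choose $I_N\in\mathcal I_N$. Going backwards, choose $I_i\in\mathcal I_i$ with $\max I_i<\min I_{i+1}$, which is possible because $\min I_{i+1}>z_i$. Let $h_i$ and $x_i$ be the corresponding functions and minimizers.

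**Step 2: Each function varies little near the other minimizers.** Let $J$ be the set of even $i$ with $1<i<N$, so that $N\le2|J|+2$. For $i\in J$, neither $x_{i-1}$ nor $x_{i+1}$ lies in $I_i$. Thus $\operatorname{osc}_Ah_i>0$, and there are $a_i,b_i\in A$ with
$$x_{i-1}\le a_i<x_i<b_i\le x_{i+1}$$
such that the function $g_i=h_i/\operatorname{osc}_Ah_i$ satisfies
$$\min\{g_i(a_i),g_i(b_i)\}>g_i(x_i)+\delta.\tag{3}$$
For $i,j\in J$ define
$$v_{ij}=|g_i(a_j)-g_i(x_j)|+|g_i(b_j)-g_i(x_j)| .$$
The intervals $[a_j,b_j]$ have disjoint interiors. Lemma 3 therefore gives $\sum_jv_{ij}\le2k$ for each $i$.

**Step 3: A random sum has many valleys.** Form $S\subseteq J$ by including each index independently with probability $p=\delta/(4k)$, and let $g=\sum_{i\in S}g_i$. Call $j$ *good* if $j\in S$ and $\sum_{i\in S\setminus\{j\}}v_{ij}\le\delta$. By independence and Markov's inequality, the expected number of good indices is at least
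$$\sum_{j\in J}p\Big(1-\frac p\delta\sum_{i\ne j}v_{ij}\Big)\ \ge\ p|J|\Big(1-\frac{2kp}\delta\Big)=\frac{\delta|J|}{8k}.$$

If $j$ is good, then (3) shows that $g(a_j)$ and $g(b_j)$ both exceed $g(x_j)$. If $j<j'$ are both good, the larger of $g(b_j)$ and $g(a_{j'})$ therefore exceeds both $g(x_j)$ and $g(x_{j'})$. So $k+1$ good indices would give a zigzag of length $2k$ starting with an ascent.

This is impossible, because $g$ is a nonnegative multiple of a member of $\mathcal F$. Hence $\delta|J|/(8k)\le k$, and $N\le16k^2/\delta+2\le18k^2/\delta$. ∎

*Proof of Lemma 5(a).* Apply Lemma 6 with $\delta=1/3$ to $\mathcal F$ and to $-\mathcal F$, and let $Z$ be the union of the two sets. By Lemma 3,
$$|Z|\le54k^2+54(k+1)^2\le270k^2 .$$
The minimum and maximum of $h$ on $Z$ are within $\frac13\operatorname{osc}_Ah$ of those on $A$. Therefore
$$\operatorname{osc}_Zh\ge\tfrac13\operatorname{osc}_Ah\ge\min_Zh-\min_Ah.\qquad∎$$

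*Proof of Lemma 5(b).* If $|A|\le3k$, take $Z=A$. Assume otherwise.

**Step 1: The choice of $Z$.** We use the Chebyshev alternation theorem (Cheney, 1966, Chapter 3). It concerns a $d$-dimensional space of continuous functions on an interval whose nonzero members have at most $d-1$ zeros. It states that the error of a best uniform approximation from this space, on a closed subset with more than $d$ points, attains its largest absolute value with alternating signs at $d+1$ points.

Approximate $u_{k-1}$ on $A$ from the span of $u_0,\dots,u_{k-2}$. The error is nonzero, by the definition of a Markov system. After normalizing it we obtain $\tau\in U$ with $|\tau|\le1$ on $A$, and points $y_1<\dots<y_k$ of $A$ at which $\tau$ takes the values $\pm1$ alternately.

Split $A$ into maximal runs of consecutive points on which $\tau\ge0$ or $\tau<0$. There are at most $k$ runs by Lemma 4(b), and the $y_i$ lie in distinct runs. So there are exactly $k$ runs, and the $i$-th contains $y_i$. Let $Z$ consist of the points $y_i$ and the first and last points of every run. Then $|Z|\le3k$.

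**Step 2: A hidden dip creates too many sign changes.** Let $h$ be $k$-convex. Since (2) is unaffected by adding constants, assume that $\max_Zh=M$ and $\min_Zh=-M$. We must show that $h(x)\ge-3M$ for each $x\in A\setminus Z$.

Suppose that $x$ lies in the $i$-th run, whose endpoints satisfy $a<x<b$. Put $\sigma=\tau(y_i)$, so that $\sigma\tau\ge0$ on this run. For any $M'>M$, consider
$$g=h+M'(1+2\sigma\tau).$$
This function is positive at $a$, at $b$, and at each $y_j$ with $j-i$ even. At each $y_j$ with $j-i$ odd, it is at most $M-M'<0$.

If $g(x)$ were negative, $g$ would have strictly alternating signs at the $k+2$ points
$$y_1,\dots,y_{i-1},\ a,\ x,\ b,\ y_{i+1},\dots,y_k ,$$
contrary to Lemma 4(a). Hence $g(x)\ge0$, which gives $h(x)\ge-3M'$. Let $M'$ decrease to $M$. ∎

## 4 Algorithm for Shape-Constrained Bandits

Let $\mathcal F$ be closed under averaging, and fix $\epsilon\in(0,1]$. Suppose that $\mathcal X\subset[0,1]$ is a set of $K$ points with
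$$\min_{\mathcal X}h\le\min_{[0,1]}h+\epsilon\qquad\text{for all }h\in\mathcal F,\tag{4}$$
and that every nonempty subset of $\mathcal X$ has a witness set of size at most $m$. We regard functions as vectors indexed by $\mathcal X$, and set
$$L=1+\lfloor\log_{3/2}(2/\epsilon)\rfloor,\qquad V=15mL .$$

Given weights $q\in\Delta(\mathcal X)$, the player needs a sampling distribution $\pi\in\Delta(\mathcal X)$ and a matrix $G\in\mathbb R^{\mathcal X\times\mathcal X}$ that converts one observation into estimates at all points. We call $(\pi,G)$ *admissible for $q$* if the following hold, with $0/0=0$:

- **(A1)** $Gh\le h$ coordinatewise, for all $h\in\mathcal F$.
- **(A2)** $\langle\pi,h\rangle\le\langle q,Gh\rangle+2\epsilon$ for all $h\in\mathcal F$.
- **(A3)** $\sum_{x,y}q(x)G(x,y)^2/\pi(y)\le V$.
- **(A4)** $|G(x,y)|\le V\pi(y)/\epsilon$ for all $x,y$, and $\sum_y|G(x,y)|\le3$ for all $x$.

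Condition (A1) says that the estimates are optimistic. Condition (A2) says that they nevertheless account for the loss the player actually pays. The last two conditions control their size.

> **Algorithm 1.** *Inputs:* $\mathcal F$, $\mathcal X$, $m$, $\epsilon$.
>
> Let $\eta=\epsilon/V$, and let $q_1$ be uniform on $\mathcal X$. For $t=1,\dots,T$:
>
> 1. Find a pair $(\pi_t,G_t)$ that is admissible for $q_t$.
> 2. Play $X_t\sim\pi_t$ and observe $f_t(X_t)$.
> 3. Set $\hat f_t(x)=G_t(x,X_t)\,f_t(X_t)/\pi_t(X_t)$ for all $x\in\mathcal X$.
> 4. Set $q_{t+1}(x)\propto q_t(x)\exp(-\eta\hat f_t(x))$.

The guarantee also covers losses that are only close to $\mathcal F$. The player need not know how close they are, and the coefficient of the approximation error does not depend on $m$.

**Theorem 7.** *For any continuous losses $f_1,\dots,f_T:[0,1]\to[0,1]$ and any $h_1,\dots,h_T\in\mathcal F$, the expected regret of Algorithm 1 is at most*
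$$\frac{15mL\log K}{\epsilon}+4\epsilon T+8\sum_{t=1}^T\|f_t-h_t\|_\infty .$$

*Proof.* The algorithm is well defined by the following lemma, which we prove in Section 4.1.

**Lemma 8.** *Every $q\in\Delta(\mathcal X)$ has an admissible pair.*

By (A4) we have $|\eta\hat f_t|\le1$. The inequality $e^{-z}\le1-z+z^2$, valid for $z\ge-1$, gives
$$\log\langle q_t,e^{-\eta\hat f_t}\rangle\le-\eta\langle q_t,\hat f_t\rangle+\eta^2\langle q_t,\hat f_t^2\rangle .$$
For any $x\in\mathcal X$, the sum over $t$ of the left-hand sides is at least $-\log K-\eta\sum_t\hat f_t(x)$.

Given the past, $\hat f_t$ has mean $G_tf_t$, since by (A4) column $y$ of $G_t$ vanishes when $\pi_t(y)=0$. By (A3), $\langle q_t,\hat f_t^2\rangle$ has conditional mean at most $V$. Thus
$$\mathbb E\sum_{t=1}^T\big(\langle q_t,G_tf_t\rangle-(G_tf_t)(x)\big)\le\frac{\log K}\eta+\eta VT=\frac{V\log K}\epsilon+\epsilon T.\tag{5}$$

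Write $\zeta_t=\|f_t-h_t\|_\infty$. By (A4), $\|G_t(f_t-h_t)\|_\infty\le3\zeta_t$. Applying (A2) and (A1) to $h_t$ therefore yields
$$\langle\pi_t,f_t\rangle\le\langle q_t,G_tf_t\rangle+2\epsilon+4\zeta_t,\qquad (G_tf_t)(x)\le h_t(x)+3\zeta_t.\tag{6}$$
Finally, $\frac1T\sum_th_t$ belongs to $\mathcal F$. By (4) we can choose $x\in\mathcal X$ with
$$\sum_th_t(x)\le\min_{[0,1]}\sum_tf_t+\epsilon T+\sum_t\zeta_t .$$
Combining this with (5) and (6) proves the theorem. ∎

### 4.1 Remaining Proofs

*Proof of Lemma 8.* Let $\mathcal H$ be the closure of the set of restrictions of members of $\mathcal F$ to $\mathcal X$. It is convex and compact, and its members still satisfy (2).

Let $\mathcal P$ be the set of pairs $(\pi,G)$ that satisfy (A1), (A3) and (A4). The map $(a,b)\mapsto a^2/b$ is convex and continuous on the cone $|a|\le Vb/\epsilon$, so $\mathcal P$ is convex and compact. The expression $\langle\pi,f\rangle-\langle q,Gf\rangle$ is bilinear in $(\pi,G)$ and $f$.

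By the minimax theorem, it suffices to fix one $f\in\mathcal H$ and find $(\pi,G)\in\mathcal P$ with
$$\langle\pi,f\rangle-\langle q,Gf\rangle\le2\epsilon.\tag{7}$$

**Step 1: Level sets.** Let $x^\star$ minimize $f$ on $\mathcal X$, and put $w=f-f(x^\star)+\epsilon$. Then $\epsilon\le w\le2$. With $\lambda_j=\epsilon(3/2)^j$, the sets
$$A_j=\{x\in\mathcal X:\lambda_j\le w(x)<\tfrac32\lambda_j\},\qquad 0\le j<L,$$
partition $\mathcal X$. From now on $j$ ranges over the nonempty ones. Let $Z_j$ be a witness set for $A_j$ with $|Z_j|\le m$.

**Step 2: The matrix.** Fix $x\in A_j$. By (2), every $h\in\mathcal H$ satisfies
$$\max_{\mu,\nu\in\Delta(Z_j)}\big(h(x)-2\langle\mu,h\rangle+\langle\nu,h\rangle\big)=h(x)-2\min_{Z_j}h+\max_{Z_j}h\ \ge\ 0 .$$
A second use of the minimax theorem gives $\mu_x,\nu_x\in\Delta(Z_j)$ such that
$$\langle2\mu_x-\nu_x,h\rangle\le h(x)\qquad\text{for all }h\in\mathcal H .$$
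Let row $x$ of $G$ be $2\mu_x-\nu_x$. Then (A1) holds.

Each row sums to $1$, has $\ell_1$ norm at most $3$, has entries of absolute value at most $2$, and has squared $\ell_2$ norm at most $5$. Since $Z_j\subseteq A_j$, we also have
$$(Gw)(x)\ge2\lambda_j-\tfrac32\lambda_j=\tfrac12\lambda_j\qquad\text{for }x\in A_j.\tag{8}$$

**Step 3: The distribution.** Spread mass
$$p_j=\tfrac13\big(q(A_j)+\epsilon/L\big)$$
uniformly over $Z_j$. These masses total at most $2/3$. Put the remainder on $x^\star$, and call the resulting distribution $\pi$.

Every $y\in Z_j$ has $\pi(y)\ge p_j/m\ge\epsilon/(3mL)$, which gives (A4). Condition (A3) follows from
$$\sum_{x,y}\frac{q(x)G(x,y)^2}{\pi(y)}\le\sum_jq(A_j)\frac{5m}{p_j}\le15mL .$$
Using $w(x^\star)=\epsilon$, $\lambda_j\le2$ and (8), we obtain
$$\langle\pi,w\rangle\le\epsilon+\sum_j\tfrac32\lambda_jp_j\le2\epsilon+\sum_j\tfrac12\lambda_j\,q(A_j)\le2\epsilon+\langle q,Gw\rangle .$$
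The function $w-f$ is constant and the rows of $G$ sum to $1$, so this is (7). ∎

*Proof of the upper bounds in Theorems 1 and 2.* By Lemma 5 we may take $m=270k^2$ for Theorem 1 and $m=3k$ for Theorem 2. Set $\epsilon=\sqrt{m/T}\log T$.

If $\epsilon>1$, then $R_T\le T\le\sqrt{mT}\log T$. Otherwise $k\le m\le T$ and $\epsilon\ge T^{-1/2}$.

In both theorems the losses have at most $k$ valleys, by hypothesis or by Lemma 4(c). Lemma 6, with $A=[0,1]$ and $\delta=\epsilon$, gives a set $\mathcal X$ that satisfies (4) and has size
$$K\le18k^2/\epsilon\le18T^{5/2}.$$
Both $L$ and $\log K$ are then $O(\log T)$. Theorem 7 with $h_t=f_t$ gives regret $O(\sqrt{mT}\log T)$. ∎

For ordinary $k$-convexity, $\mathcal X$ can be a uniform grid, and an admissible pair can be found by a second-order cone program of size polynomial in $T$. See Appendix A.

## 5 Lower Bounds

Since feedback is exact, the adversary must place noise inside the losses. We add random constants, which affect neither the shape of a loss nor the regret.

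Let $\psi(z)=2\sin(2\pi(z-\frac14))$ on $[\frac14,\frac34]$ and $\psi=0$ elsewhere. Let $\xi_1,\dots,\xi_T$ be independent with density $\psi^2$, and put $\gamma=1/640$.

Fix a player and two functions $f,g:[0,1]\to[-\frac14,\frac14]$. Let $\mathbb P$ and $\mathbb Q$ be the laws of the game with losses $f+\xi_t$ and $g+\xi_t$, respectively. Define the event
$$E=\Big\{\sum_{t=1}^T(g-f)(X_t)^2\le\gamma\Big\}.$$
The next lemma is a form of the standard two-point testing bound.

**Lemma 9.** *Every event $B\subseteq E$ determined by $X_1,\dots,X_T$ satisfies $\mathbb Q(B)\ge\mathbb P(B)-\frac14$.*

*Proof.* Let $s_t=(g-f)(X_t)$ if $\sum_{r\le t}(g-f)(X_r)^2\le\gamma$, and let $s_t=0$ otherwise. Let $\mathbb Q'$ be the law of the game with feedback $f(X_t)+s_t+\xi_t$. Then $\mathbb Q'(B)=\mathbb Q(B)$, and $\sum_ts_t^2\le\gamma$ on every path.

Since $\|\psi'\|_2^2=4\pi^2$, we have
$$\rho(s):=\int\psi(z)\psi(z-s)\,dz=1-\tfrac12\|\psi-\psi(\cdot-s)\|_2^2\ge1-20s^2 .$$
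Condition on the player's internal randomness, so that $X_t$ and $s_t$ are functions of the earlier feedback. The Hellinger affinity of the two laws of the feedback is
$$\alpha=\int\prod_{t=1}^T\psi\big(y_t-f(X_t)\big)\,\psi\big(y_t-f(X_t)-s_t\big)\,dy_1\cdots dy_T .$$
Dividing the $t$-th factor by $\rho(s_t)$ turns it into a conditional density for $y_t$. Hence $\alpha$ is an average of products $\prod_t\rho(s_t)$, each of which is at least $1-20\gamma$.

The total variation distance between $\mathbb P$ and $\mathbb Q'$ is therefore at most $\sqrt{1-(1-20\gamma)^2}\le\sqrt{40\gamma}=\frac14$. ∎

Under $\mathbb Q$ the regret equals $\sum_t(g(X_t)-\min g)$, which is nonnegative on every path. A lower bound on its expectation also holds for some fixed realization of the noise.

*Proof of the lower bound in Theorem 2.* We use only losses in $U$, all of which are $k$-convex. Take $f=0$.

Suppose first that $k<16$. Choose $u$ in the span of $1$ and $u_1$ with range $[-1,1]$. Choose its sign so that the event $B=\{\sum_tu(X_t)\ge0\}$ has $\mathbb P(B)\ge\frac12$. For $g=\sqrt{\gamma/T}\,u$, the event $E$ is certain, so $\mathbb Q(B)\ge\frac14$. On $B$ the regret is at least $\sqrt{\gamma T}$, which suffices.

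Now let $k\ge16$, and let $\mu$ be the average of the laws of $X_1,\dots,X_T$ under $\mathbb P$. We claim that some $u\in U$ satisfies
$$\|u\|_\infty=1,\qquad\min u=-1,\qquad\int u^2\,d\mu\le1/k .$$
This is clear if a nonzero member of $U$ vanishes $\mu$-almost everywhere. Otherwise, let $e_1,\dots,e_k$ be an orthonormal basis of $U$ in $L_2(\mu)$. Some point $x$ has $\sum_ie_i(x)^2\ge k$. The function $v=\sum_ie_i(x)e_i$ then satisfies $v(x)^2\ge k\int v^2d\mu$, and we take $u=\pm v/\|v\|_\infty$.

Put $g=\theta u$ with $\theta=\frac12\sqrt{\gamma k/T}\le\frac14$. Under $\mathbb P$, the sum defining $E$ has mean at most $\gamma/4$. Thus $\mathbb P(E)\ge\frac34$ and $\mathbb Q(E)\ge\frac12$. On $E$, the Cauchy–Schwarz inequality shows that the regret is at least
$$\theta T-\sqrt{\gamma T}\ge\tfrac14\sqrt{\gamma kT}.\qquad∎$$

*Proof of the lower bound in Theorem 1.* For $k<24$, take the affine functions with values in $[0,1]$ and use the first case above. For $k\ge24$, we hide a notch at one of about $k^2/9$ positions on a sawtooth.

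Let $r=\lfloor k/3\rfloor\ge8$ and $N=r^2$. Let $\phi_0,\dots,\phi_{N-1}$ be the piecewise linear hat functions at the nodes $z_i=i/(N-1)$. They are nonnegative and sum to $1$. Define
$$s=\sum_{i=0}^{N-1}\frac{i\bmod r}{r}\,\phi_i .$$
Let $\mathcal F$ consist of all $[0,1]$-valued functions of the form
$$a+\theta s-\sum_ib_i\phi_i,\qquad a\in\mathbb R,\quad\theta\ge0,\quad b_i\ge0,\quad\sum_ib_i\le2\theta .$$
This class is closed under averaging.

A member can decrease on $[z_{i-1},z_i]$ only if $r$ divides $i$ or $b_i>\theta/r$. There are $r-1$ indices of the first kind and fewer than $2r$ of the second. So fewer than $k$ linear pieces are decreasing. Distinct descents of a zigzag require distinct decreasing pieces, and hence every member has at most $k$ valleys.

Take $f=\theta s$ with $\theta=\frac14\sqrt{\gamma N/T}\le\frac18$. Since $\sum_i\phi_i^2\le1$, some index $i$ satisfies
$$\mathbb E_{\mathbb P}\sum_t\phi_i(X_t)^2\le T/N .$$
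Put $g=f-2\theta\phi_i$. Again the sum defining $E$ has mean at most $\gamma/4$ under $\mathbb P$, so $\mathbb Q(E)\ge\frac12$.

We have $f\ge0$ and $g(z_i)\le-\theta$. On $E$ the regret is therefore at least
$$\theta T-\sqrt{\gamma T}=\Big(\frac r4-1\Big)\sqrt{\gamma T}\ge\frac r8\sqrt{\gamma T}.\qquad∎$$

## 6 Discussion and Open Problems

On an interval, closure under averaging and a bound on the number of valleys suffice for $\widetilde O(\sqrt T)$ regret. In the worst case, $k$ valleys cost as much as $k^2$ arms. Convexity of order $k$ costs only as much as $k$ arms.

The first open problem is the logarithm. Our upper and lower bounds differ by a factor of $\log T$. For convex losses our upper bound exceeds the true order by $\sqrt{\log T}$, which is the price of the $L$ level sets in Lemma 8. We do not know whether this factor can be removed for every class in Theorem 1.

A second question is whether Theorem 1 survives if we assume only that each sublevel set is a union of at most $k$ intervals. This allows many shallow valleys at different heights, and Step 3 of the proof of Lemma 6 no longer gives a contradiction.

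Finally, Section 4 makes no use of the order on $[0,1]$, so it applies to any action set whose finite subsets have small witness sets. Convex functions in the plane lack this property, since they can take arbitrary values on finitely many points of a circle. It would be interesting to find a qualitative condition that explains $\sqrt T$ regret there as well.

## A Explicit Implementation for $k$-Convex Losses

In this appendix $U$ is the space of polynomials of degree less than $k$.

**Lemma 10.** *Any uniform grid that contains $0$ and $1$ and has spacing at most $\epsilon/(8k^2)$ satisfies (4) for $\mathcal C_k$.*

*Proof.* Suppose not. Then there are $h\in\mathcal C_k$, adjacent grid points $a<b$, and $x\in(a,b)$ with
$$\min\{h(a),h(b)\}>h(x)+\epsilon .$$
We use only Lemma 4(a), which is invariant under reflection, so assume that $x\le\frac12$.

Let $P$ be the Chebyshev polynomial of degree $d=k-1$. Let $-1=e_0<\dots<e_d=1$ be its extremal points, and let $z\in(e_0,e_1)$ be its first zero. We have $|P'|\le d^2$ on $[-1,1]$, so $z$ is at distance at least $1/d^2$ from both $e_0$ and $e_1$.

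Let $\ell$ be the affine map with $\ell(x)=z$ and $\ell(1)=1$. Its slope is at most $4$. Thus $\ell(a)$ and $\ell(b)$ are within $\epsilon/(2k^2)$ of $z$, and both lie in $(e_0,e_1)$.

Put $u=\pm2P\circ\ell$, with the sign chosen so that $u(\ell^{-1}(e_1))=-2$. Then $u(x)=0$ and $|u(a)|,|u(b)|<\epsilon$. For small $\delta>0$, the function $h+u-h(x)-\delta$ has strictly alternating signs at the $k+2$ points
$$a,\ x,\ b,\ \ell^{-1}(e_1),\dots,\ell^{-1}(e_d).$$
This contradicts Lemma 4(a). ∎

Take such a grid with $K=O(k^2/\epsilon)$ points. Let $\mathcal H$ be the polytope of vectors in $[0,1]^K$ whose consecutive $k$-th differences are nonnegative. It contains the restrictions of all members of $\mathcal C_k$.

Every divided difference of order $k$ on the grid is a convex combination of consecutive ones (Popoviciu, 1944). The proofs of Lemmas 4(a), 5(b) and 8 therefore apply to all of $\mathcal H$, and we may impose (A1) and (A2) over $\mathcal H$.

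Each of these $K+1$ conditions bounds a linear function on a polytope described by at most $3K$ inequalities. Linear programming duality turns each into linear constraints on $(\pi,G)$ and $O(K)$ auxiliary variables. Condition (A4) is polyhedral, and (A3) is representable by second-order cones. Step 1 of Algorithm 1 is thus a second-order cone feasibility problem in $O(K^2)$ variables.
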